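# Learning to Check Answers: When Prover-Verifier Training Finds a Proof System

Claude

*Autonomous unpublished manuscript*

## Abstract

A Prover-Verifier Game trains a trusted verifier on yes/no labels while an untrusted prover tries to make it say "yes". Sound and complete proof systems are equilibria of this game, but so are protocols that communicate nothing, and global convergence to the former was known only for one toy channel. We prove a general convergence theorem. Suppose that the verifier's last layer can represent a perfect proof checker, and that a little exploration noise produces a valid proof with probability $\alpha$. Then simultaneous gradient steps on the original losses, from any initialization and with any ratio of learning rates, make most iterates nearly sound and complete against an unbounded prover. The number of steps is polynomial in $1/\alpha$, the message length and the norm of the checker. For imperfect checkers we find a threshold: training takes polynomially many steps when the soundness error is a small multiple of $\alpha$, and every black-box method can need exponentially many when it is $\alpha$. We also show that Merlin-Arthur protocols with $m$-bit proofs and $c$-bit checks have statistical query complexity $2^{\Theta(mc)}$, while interactive protocols can be nearly doubly exponentially hard to find.

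## 1 Introduction

An answer from a powerful learning system is most useful when a weaker, trusted system can check it. For many tasks we have labelled examples, but nobody knows what a checkable justification should look like. Can training discover one?

Anil, Zhang, Wu and Grosse [1] proposed the Prover-Verifier Game for this purpose. They showed that, when a perfect protocol exists, the verifier-leading Stackelberg equilibria are exactly the sound and complete protocols. In practice one runs gradient descent on the simultaneous game, which also has useless equilibria: the prover sends no proofs because the verifier does not recognize them, and the verifier never learns to recognize them because none are sent. They called this the *coordination problem*. They proved that training overcomes it on a binary erasure channel, provided that the verifier learns much faster than the prover.

We show that a small amount of exploration overcomes it for arbitrary decision problems. The verifier is never told which messages are valid, and no convexity of its Stackelberg objective is assumed. The argument is a form of accounting. Valid proofs occur only with the label "yes", so gradient descent eventually accepts them. Gradient descent also holds the overall acceptance rate at the frequency of that label. Valid proofs use up this whole allowance, which leaves nothing for false claims.

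Which protocols can be found this way? Up to a constant factor, the dividing line is whether exploration reproduces honest behaviour more often than the best cheater succeeds. We prove convergence on one side of this line and an exponential lower bound on the other. We also show that a suitable initialization can replace exploration, and we work out the cost of discovering the classical kinds of proof system.

## 2 Background

### 2.1 Prover-Verifier Games

An input $x\sim\mu$ has a label $y=f(x)\in\{0,1\}$, and is called positive if $y=1$ and negative otherwise. The prover draws a message $z\sim\pi(\cdot|x)$ from a set that may depend on $x$. The verifier sees a *view* $\omega\in\Omega$, drawn from a fixed channel $C_{x,z}$, and accepts with probability $q(\omega)$. All these sets are finite.

The choice $\omega=(x,z)$ gives the abstract decision problem of [1]. The channel may instead hide the input or probe it at random. It may also run a conversation, in which case $z$ is the prover's whole strategy.

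We write $q(x,z)=\mathbb E_{\omega\sim C_{x,z}}q(\omega)$. Averaging over $z\sim\pi(\cdot|x)$ gives $q(x,\pi)$ and $C_{x,\pi}$. The losses are those of [1]:
$$\mathcal L_v=\mathbb E\big[-y\log q(\omega)-(1-y)\log(1-q(\omega))\big],\qquad \mathcal L_p=\mathbb E\big[-\log q(x,z)\big].$$

### 2.2 Multiaccuracy

A training run produces pairs $(q_t,\pi_t)$ for $t=1,\dots,T$, each determined by the preceding steps. We write $\overline{\mathbb E}$ for the expectation over the run, a uniformly random $t$, and a fresh episode $x\sim\mu$, $z\sim\pi_t(\cdot|x)$, $\omega\sim C_{x,z}$.

**Definition 1 (Multiaccuracy, after [2, 3]).** A run is *$\xi$-accurate* for $h:\Omega\to\mathbb R$ if $\big|\overline{\mathbb E}[(y-q_t(\omega))h(\omega)]\big|\le\xi$.

This is a weak requirement. When messages are uninformative, a verifier that outputs the base rate can meet it.

## 3 Prover-Verifier Training

### 3.1 Desiderata and Assumptions

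**Desiderata:** Training accuracy can come from spurious features of one prover's messages, which [1] calls a "tell". We therefore freeze the verifier and evaluate it against the best possible prover.

**Definition 2 (Error).** Let $Q(x)=\max_z q(x,z)$. The *error* of $q$ is
$$\operatorname{err}(q)=\mathbb E\big[y(1-Q(x))+(1-y)Q(x)\big].$$

The first term measures completeness and the second soundness.

**Exploration:** Fix a *reference prover* $\rho(z|x)$. It may be uniform noise or a pretrained model, and it need not be trustworthy.

**Definition 3 (Checker).** A function $g:\Omega\to[0,\infty)$ is an *$(\alpha,s,\zeta)$-checker* if there is an honest prover $\pi^*$ such that the following hold.

- *Soundness:* $\mathbb E[(1-y)\max_z g(x,z)]\le s$.
- *Completeness:* $\mathbb E\big[y\,\mathbb E_{\omega\sim C_{x,\pi^*}}(1-g(\omega))_+\big]\le\zeta$.
- *Coverage:* $C_{x,\rho}(\omega)\ge\alpha\,C_{x,\pi^*}(\omega)$ for all $\omega$ and all positive $x$.

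For example, take a sound and complete deterministic verifier $v^*$, as assumed in [1], with an unrestricted prover. It is an $(\alpha,0,0)$-checker whenever $\rho$ sends a valid proof with probability at least $\alpha$ on each positive input. Neither player is given $g$ or $\pi^*$.

Table 1 summarizes the results. The proofs are in the appendices.

**Table 1:** The cost of reaching constant error. Lower bounds are worst-case, in the models of Section 3.5. An asterisk marks exhaustive search over Boolean decision rules.

| Protocol assumed to exist | Sufficient | Necessary |
|---|---|---|
| Checker of norm $B$ with $s\ll\alpha$ | $O(B^2/\alpha^2)$ | $\Omega(1/\alpha)$ |
| Boolean checker on $d$ views with $s=\alpha$ | $2^{O(d)}$ * | $2^{\Omega(\sqrt d)}$ |
| Exact checker of norm $B$ in $d$ features, any $\alpha$ | $O(dB^2)$ | $\Omega(d)$ |
| Merlin-Arthur, $m$-bit proof and $c$-bit probe | $2^{O(mc)}$ | $2^{\Omega(mc)}$ |
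| Interactive, $b$-bit view | $2^{O(2^b)}$ * | $2^{2^{\Omega(b/\log b)}}$ |

### 3.2 Convergence from Any Initialization

Let $q_t(\omega)=\sigma(\langle w_t,\phi(\omega)\rangle)$, where $\sigma$ is the logistic function and $\|\phi(\omega)\|\le1$. At each step we sample one episode $(x_t,z_t,\omega_t)$ and update both players:
$$w_{t+1}=w_t+\eta\,(y_t-q_t(\omega_t))\,\phi(\omega_t),\tag{1}$$
$$\pi_{t+1}(z|x)=(1-\delta)\,\frac{\pi_t(z|x)\,q_t(x,z)^\beta}{\sum_{z'}\pi_t(z'|x)\,q_t(x,z')^\beta}+\delta\,\rho(z|x).\tag{2}$$

Update (1) is stochastic gradient descent on $\mathcal L_v$. Update (2) is an exact natural gradient step of size $\beta$ on $\mathcal L_p$ for an unrestricted softmax prover, followed by noise at rate $\delta$. We start from any $w_1$ and from $\pi_1=(1-\delta)\pi_0+\delta\rho$, with any $\pi_0$.

**Theorem 1.** *Let $g$ be an $(\alpha,0,0)$-checker. Suppose that $g$ and the constant $1$ are linear functions of $\phi$ with weight vectors of norm at most $B$. Suppose that $\rho(z|x)\ge2^{-m}$ for all available messages, where $m\ge1$. For all $\varepsilon,\eta,\beta\in(0,1]$ there is a noise rate $\delta$, depending only on $\varepsilon,\beta,m$, such that from every initialization*
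$$\mathbb E\,\frac1T\sum_{t=1}^T\operatorname{err}(q_t)\le\varepsilon\qquad\text{for all }T\ge\operatorname{poly}\Big(B,\frac1\alpha,m,\frac1\varepsilon,\frac1\eta,\frac1\beta,\|w_1\|\Big).$$

The proof has three parts. First, the weights grow at most like $\sqrt T$, so the run is accurate for $g$ and for $1$. Since $g$ vanishes on negative inputs, accuracy for $g$ forces the verifier to accept valid proofs.

Second, the prover exploits this and is accepted on nearly all positive inputs. Accuracy for $1$ then forces rejection on nearly all negative ones.

Third, small training error means small gradients, so the verifier slows down whatever its learning rate. The prover then has time to find any message that would fool it. Small training error therefore cannot rest on a tell.

The lower bound on $\rho$ can be arranged by mixing it with the uniform distribution, which at most halves $\alpha$. So a pretrained prover that writes valid proofs with inverse polynomial probability gives soundness against exponentially many messages after polynomially many episodes.

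Noise cannot simply be dropped. On the erasure channel of [1], let the prover always send one erasure token, to which the verifier assigns probability $1/2$. If $\delta=0$, the prover never leaves this token and the verifier's expected gradient is zero.

### 3.3 Imperfect Protocols and Other Learners

The accounting argument needs very little from either player. Let $\bar q=\frac1T\sum_tq_t$, and define the prover's average suboptimality and regret by
$$R=\overline{\mathbb E}\big[Q_t(x)-q_t(x,\pi_t)\big],\qquad \bar R=\overline{\mathbb E}\big[\max_z\bar q(x,z)-q_t(x,\pi_t)\big].$$

**Theorem 2.** *Let $g$ be an $(\alpha,s,\zeta)$-checker. Consider any run that is $\xi$-accurate for $1$ and $g$ and has $\pi_t\ge\delta\rho$ for all $t$. Then*
$$\overline{\mathbb E}\operatorname{err}(q_t)\le R+2\zeta+\frac{3(s+\xi)}{\delta\alpha},\qquad \mathbb E\operatorname{err}(\bar q)\le\bar R+2\zeta+\frac{3(s+\xi)}{\delta\alpha}.$$

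The second bound applies to every no-regret prover with added noise. A prover that best responds, except when it explores, has $R\le\delta$. With $\delta=\varepsilon/4$, the error is then at most $\varepsilon$ whenever
$$\zeta\le\varepsilon/8\qquad\text{and}\qquad s,\xi\le\varepsilon^2\alpha/48.\tag{3}$$

Several standard learners supply the required accuracy.

**Proposition 1.** *Against any prover, the following verifiers are $\xi$-accurate for $1$ and $g$. Step sizes satisfy $\eta\le1$.*

*(a) The last layer of any network. Use (1) with features $\phi_t$ of norm at most $1$, which may change during training. Suppose that for $h\in\{1,g\}$ a fixed vector $u_h$ of norm at most $B$ satisfies $|\langle u_h,\phi_t(\omega)\rangle-h(\omega)|\le\kappa$ for all $t,\omega$. Then*
$$\xi=\kappa+B\Big(\frac{2\|w_1\|}{\eta T}+\frac3{\sqrt{\eta T}}\Big).$$
*The sample gradient may be replaced by any vector in the unit ball whose conditional mean is within $\tau=1/(\|w_1\|+T)$ of the population gradient.*

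*(b) A wide two-layer network, with both layers trained. Embed views as vectors $e(\omega)$ in the unit ball, and let the activation satisfy $|\psi|,|\psi'|\le1$. Suppose $g(\omega)=\mathbb E_\theta[a(\theta)\psi(\langle\theta,e(\omega)\rangle)]$, where $|a|\le B$, $B\ge1$, and $\theta$ follows the initialization distribution. At width $\operatorname{poly}(T,\log|\Omega|)$, with the scaling in Appendix A, stochastic gradient descent gives $\xi=O(B/\sqrt{\eta T})$ with probability at least $1-1/T$ over the initialization.*

*(c) Any finite class $\mathcal V\ni1,g$ of Boolean base verifiers, with $|\mathcal V|\ge3$. Mirror descent on logits that are linear in the base verifiers gives $\xi=\sqrt{6\log|\mathcal V|/T}$.*

With $w_1=0$, $\eta=1$ and $\kappa=0$, part (a) gives $T=O(B^2/(\alpha^2\varepsilon^4))$. Part (c) replaces $B^2$ by $\log|\mathcal V|$, and so covers the base classes of [1], including bounded-size circuits. Part (b) covers linear threshold checkers of margin $\gamma$ on the sphere, with $T=(2/(\alpha\varepsilon))^{O(1/\gamma)}$ (Appendix A).

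**Randomized Checks:** In an *$(m,c)$ Merlin-Arthur protocol*, the view consists of an $m$-bit message and a random $c$-bit probe, and some Boolean rule has completeness $2/3$ and soundness error $1/3$ on every input. Here $m,c\ge1$. Repeating the probe reduces $s$ without reducing $\alpha$.

**Corollary 1.** *Suppose that an $(m,c)$ Merlin-Arthur protocol exists. Give a tabular verifier $O(m+\log(1/\varepsilon))$ independent probes per message, and train it by (1) against a best-responding prover with uniform noise. The expected average error is at most $\varepsilon$ after $2^{O(c(m+\log(1/\varepsilon)))}$ steps. Training can also be run with statistical queries whose number and inverse tolerance obey the same bound.*

### 3.4 Training Without Noise

Exploration is needed because the verifier may reject a valid proof before it has ever seen one. Another remedy is to start with a very credulous verifier, which learns what to reject from the prover's attacks. This removes the dependence on coverage and message length.

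**Theorem 3.** *Let the channel be deterministic, with features $\phi(x,z)$ in the unit ball of $\mathbb R^d$. Let $B\ge1$ and suppose that a nonzero $u$ with $\|u\|\le B$ satisfies*

- *$\langle u,\phi(x,z)\rangle=0$ for every negative $x$ and every $z$;*
- *$\max_z\langle u,\phi(x,z)\rangle\ge1$ for every positive $x$.*

*Use the quadratic network $q_t=\sigma(\|A_t\phi\|^2-\nu)$, with fixed $\nu=2\log(4BT)$ and $A_1=B\sqrt{8\nu}\,I_d$. Train $A$ by stochastic gradient descent on $\mathcal L_v$, with step size $1/2$, against a best-responding prover. For every sequence of inputs,*
$$\sum_{t=1}^T|y_t-Q_t(x_t)|\le32\,dB^2+1.$$
*In particular, independent samples from $\mu$ give $\overline{\mathbb E}\operatorname{err}(q_t)\le(32dB^2+1)/T$.*

Attacks are orthogonal to $u$, so they never remove the verifier's initial trust in that direction. Each successful attack removes some of its finite trust in the other directions.

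### 3.5 Protocols That Training Cannot Find

**The Coverage Threshold:** Our first hard example is an erasure channel in which the informative token is unknown.

**Definition 4 (Hidden-Token Channel).** There are two equally likely inputs $x=y\in\{0,1\}$ and $K\ge2$ tokens. A *world* consists of a token $k$ and a bijection $h$ from $\{1,\dots,K-1\}$ to the other tokens. On input $1$ the prover may send any token. On input $0$ it sends $z\in\{1,\dots,K-1\}$, which the channel turns into $h(z)$. The verifier sees only the token.

In each episode, a *black-box procedure* chooses the input and either picks the message itself or leaves it to the prover. It observes the message and the token. At the end it outputs a verifier.

**Theorem 4.** *Let the world be uniformly random. Any black-box procedure with $T<K$ episodes outputs a verifier of error at least $1/2$, except with probability at most $(T+1)/(K-T)$, in each of the following cases.*

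*(a) The prover best responds to a verifier announced in each episode, breaking ties by a fixed order on tokens.*

*(b) The prover knows the world, may talk freely with the procedure, and is paid an arbitrary reward in $[0,1]$ computed from the procedure's entire record. Here the conclusion holds for some prover whose expected reward is within $T/(K-1)$ of optimal.*

Part (b) shows that redesigning the prover's incentives gives no robust way out. A prover can teach the wrong protocol and earn almost as much as one that teaches the right protocol.

**Corollary 2.** *In either case of Theorem 4, with uniform $\rho$, the following problems exist.*

*(a) Problems with a $(1/K,0,0)$-checker of constant norm in $K+1$ features, which need $\Omega(K)$ episodes.*

*(b) For infinitely many $d$, problems with $d$ views and an $(\alpha,\alpha,0)$-checker of norm at most $\sqrt{2d}$, where $\alpha=d^{-1/4}$, which need $2^{\Omega(\sqrt d)}$ episodes.*

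The protocol in part (b) has perfect completeness and vanishing soundness error. If that error were smaller by a sufficiently large constant factor, (3) would give error $0.01$ in $\operatorname{poly}(d)$ steps.

**The Cost of Randomness and Interaction:** Now let the channel be known and the labelling function be unknown. We call a procedure *$N$-local* if it learns about the labels only through adaptively chosen steps of two kinds:

- It observes a randomized function of a fresh example $(x,y)$ that has at most $2^{N/2}$ outcomes.
- It makes a statistical query [4]: it receives $\mathbb E[F(x,y)]$, for some $|F|\le1$, with adversarial error at most $2^{-N/4}$.

This includes training on short views and training with approximate gradients. It includes the provers of Theorems 1 and 3, as long as their initialization, noise and tie-breaking do not depend on the target. Such provers can be simulated inside the query.

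**Theorem 5.** *Let $x$ be uniform on $\{0,1\}^N$, and let $f$ be a uniformly random parity. After $T$ steps, the output of any $N$-local procedure has expected error at least $\frac12-(T+1)2^{-N/4}$. Yet, over channels that do not depend on $f$, every parity has*

*(a) an $(m,c)$ Merlin-Arthur protocol with $N=\Omega(mc)$, for all large $m$ and $c\ge2\log_2m$;*

*(b) a public-coin interactive protocol with a $b$-bit view, perfect completeness and soundness error $1/3$, with $N=2^{\Omega(b/\log b)}$.*

So the exponent in Corollary 1 is optimal up to a constant, and ordinary gradient training attains it. That argument does not extend to interactive protocols, because repeating a conversation also reduces the chance of guessing the honest replies.

## 4 Related Work

**Prover-Verifier Games:** The closest result is the erasure channel analysis of [1]. Kirchner et al. [5] train language models in a version of the game, and Wäldchen et al. [6] study a two-prover version for feature selection. Hammond and Adam-Day [7] extend the equilibrium theory to interactive protocols and discuss methods with local convergence guarantees. We know of no earlier general theorem on global convergence to sound and complete verifiers.

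**Learning Provers and Verifiers:** Amit et al. [8] train a prover for a fixed sound verifier. Balcan et al. [9] learn verifiers online from feedback that identifies the first faulty step. Lechner et al. [10] study learning from a judge's verdicts on debates. These works have access to judgments about arguments. Here only the final answers are labelled.

**Disclosure and Strategic Classification:** Our accounting argument is a relative of unravelling in disclosure games [11, 12]. For signaling games, Sahitaj, Tsikiridis and Bichler [13] prove local convergence to strict separating equilibria, and average-iterate convergence in a class with a unique equilibrium. The difficulty in our game is to select among many equilibria. Zrnic et al. [14] obtain convergence to the classifier's Stackelberg solution when its Stackelberg risk is convex.

**Online Learning:** Proposition 1 adapts known arguments. Part (a) is the perceptron's norm-growth argument, developed as "gradient equilibrium" by Angelopoulos, Jordan and Tibshirani [15]. Part (b) uses random features and lazy training [16, 17], and part (c) uses $p$-norm algorithms [18]. Update (2) is fixed share [19]. Theorem 3 is a gradient analogue of the closure algorithm [20]. Our contribution is to show that these weak guarantees together force soundness and completeness.

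**Computational Complexity:** Amplifying a check and then guessing the proof is a standard tool for Merlin-Arthur lower bounds [21]. Theorem 4 is in the spirit of the oracle argument of Fortnow and Sipser [22]. Theorem 5 combines known ingredients: the hardness of parities [4, 23], the sumcheck protocol [24], and the protocol of Aaronson and Wigderson [25] with Rubinstein's use of algebraic geometry codes [26].

## 5 Discussion

The coordination problem disappears when the verifier can represent a sufficiently sound checker and exploration occasionally produces valid proofs. This suggests two practical measures: keep sampling from the pretrained prover throughout training, and repeat randomized checks on the same message.

The results have limits. They control typical or averaged iterates, not necessarily the last one. They assume that the verifier's features represent a checker, and do not explain how deep networks might acquire such features. Soundness against an unbounded prover relies on a training prover that optimizes well over all messages. Positive inputs mislabelled as negative count toward $s$, so they must be rare compared with $\alpha$. Extending the theory to feature learning is a natural next step.

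## A Proofs for Multiaccuracy

**Proof of Proposition 1.** For every $a\in\mathbb R$ and $y\in\{0,1\}$,
$$(y-\sigma(a))\,a\le|a|e^{-|a|}\le\tfrac12.\tag{4}$$

*Part (a).* Write $w_{t+1}=w_t+\eta G_t$, and let $\Gamma_t=\mathbb E[(y-q_t(\omega))\phi_t(\omega)\mid\text{past}]$. By (4), $\langle w_t,\Gamma_t\rangle\le1/2$. Also $\|w_t\|\le\|w_1\|+T=1/\tau$. Hence
$$\mathbb E\|w_{t+1}\|^2\le\mathbb E\|w_t\|^2+2\eta(\tfrac12+1)+\eta^2\le\mathbb E\|w_t\|^2+4\eta,$$
and so $\mathbb E\|w_{T+1}\|\le\|w_1\|+2\sqrt{\eta T}$. Telescoping the updates gives
$$\Big\|\frac1T\sum_t\mathbb E\Gamma_t\Big\|\le\frac{\mathbb E\|w_{T+1}-w_1\|}{\eta T}+\tau\le\frac{2\|w_1\|}{\eta T}+\frac3{\sqrt{\eta T}}.$$
Take the inner product with $u_h$. Replacing $\langle u_h,\phi_t\rangle$ by $h$ costs at most $\kappa$.

*Part (b).* The network of width $W$ has logit $\langle w,\phi(\omega)\rangle$, where
$$\phi(\omega)=2^{-1/2}\Big(1,\ \big(W^{-1/2}\psi(\langle\theta_j,e(\omega)\rangle)\big)_{j\le W}\Big).$$
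Initialize $w=0$ and draw the $\theta_j$ independently. During $T$ steps, the output weight of each hidden unit has magnitude at most $T/\sqrt W$. So each $\theta_j$ moves by at most $T/W$ per step, and by at most $T^2/W$ in total.

Let $u_g$ have bias coordinate $0$ and other coordinates $\sqrt{2/W}\,a(\theta_j)$, evaluated at initialization. Then $\|u_g\|\le\sqrt2B$. By Hoeffding's inequality and a union bound over views, with probability at least $1-1/T$ we have
$$\kappa\le B\sqrt{2\log(2|\Omega|T)/W}+BT^2/W.$$
This is at most $2B/\sqrt T$ when $W\ge T^3+2T\log(2|\Omega|T)$. The constant $1$ is represented exactly. Condition on the initialization and apply part (a).

*Part (c).* Let $\phi=(h)_{h\in\mathcal V}$, $p=2\log|\mathcal V|$ and $\Psi(S)=\frac12\|S\|_p^2$. The algorithm sets
$$S_t=\sum_{i<t}(y_i-q_i(\omega_i))\phi(\omega_i),\qquad q_t=\sigma(\langle\nabla\Psi(S_t),\phi\rangle).$$
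For $p\ge2$ we have the standard smoothness bound $\Psi(S+D)\le\Psi(S)+\langle\nabla\Psi(S),D\rangle+\frac{p-1}2\|D\|_p^2$. Since $\|\phi\|_p^2\le|\mathcal V|^{2/p}<3$, inequality (4) gives $\Psi(S_{t+1})\le\Psi(S_t)+3p/2$. Thus $\|S_{T+1}\|_\infty\le\sqrt{3pT}$. Divide by $T$ and take expectations. ∎

**Threshold Checkers:** Suppose that $\|e(\omega)\|=\|v\|=1$ and $|a_0|\le1$. Suppose that $\langle v,e(\omega)\rangle\le a_0$ on all views of negative inputs, and that $\langle v,e(\omega)\rangle\ge a_0+\gamma$ on honest views. Then
$$g(\omega)=\exp\big(\lambda(\langle v,e(\omega)\rangle-a_0-\gamma)\big)$$
has $\zeta=0$ and $s\le\exp(-\lambda\gamma)$. For $\psi(t)=\cos(t+\pi/4)$ and $\theta\sim\mathcal N(0,\lambda I)$,
$$\mathbb E_\theta\big[2\psi(\langle\theta,v\rangle)\psi(\langle\theta,e(\omega)\rangle)\big]=\exp\big(\lambda(\langle v,e(\omega)\rangle-1)\big).$$
So part (b) applies with $B=2\exp(2\lambda)$. Taking $\lambda=\gamma^{-1}\log(48/(\varepsilon^2\alpha))$ gives the bound stated in Section 3.3.

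## B Proofs of Convergence Theorems

**Lemma 1.** *If $g$ is an $(\alpha,s,\zeta)$-checker, $\pi_t\ge\delta\rho$, and the run is $\xi$-accurate for $g$, then*
$$\overline{\mathbb E}\big[y(1-q_t(x,\pi^*))\big]\le\zeta+\frac{s+\xi}{\delta\alpha}.$$

*Proof.* Since $y(1-q)=(y-q)+(1-y)q$ and $g\ge0$,
$$\overline{\mathbb E}[y(1-q_t)g]\le\xi+\overline{\mathbb E}[(1-y)g]\le\xi+s.$$
On positive inputs $C_{x,\pi_t}\ge\delta\alpha\,C_{x,\pi^*}$. The integrand $y(1-q_t)g$ is nonnegative, so its average under honest views is at most $(s+\xi)/(\delta\alpha)$. Finally, $1-q_t\le(1-q_t)g+(1-g)_+$ pointwise. ∎

**Lemma 2.** *In the setting of Theorem 1, let $\delta\le1/2$, $\Lambda=\log(2^m/\delta)$ and $a_t(x)=q_t(x,\pi_t)$. For every $x$, $z$ and interval of steps $I$,*
$$\sum_{t\in I}\log\frac{q_t(x,z)}{a_t(x)}\le\frac{\Lambda+2\delta|I|}\beta.$$

*Proof.* By Jensen's inequality, the denominator in (2) is at most $a_t(x)^\beta$. Therefore
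$$\pi_{t+1}(z|x)\ge(1-\delta)\,\pi_t(z|x)\,\big(q_t(x,z)/a_t(x)\big)^\beta.$$
This probability is at least $\delta2^{-m}$ at the start of $I$ and at most $1$ at its end. Take logarithms and use $-\log(1-\delta)\le2\delta$. ∎

**Proof of Theorem 1.** Put $\ell=\lceil\Lambda/\beta\rceil$ and $H=\ell+21$. Choose $\delta$ so that $\delta H\le\varepsilon\beta/16$. A small constant times $\varepsilon\beta^2/(m+\log(2/(\varepsilon\beta)))$ will do. Put $L=\lceil8\ell H/\varepsilon\rceil$.

Assume first that $\ell L$ divides $T$. By Proposition 1(a), once $T$ exceeds a polynomial in the stated parameters, the run is $\xi$-accurate for $1$ and $g$ with
$$\theta:=\frac\xi{\delta\alpha}\le\frac\varepsilon{20LH}.$$

*The training error is small.* Define
$$r^+=\overline{\mathbb E}[y(1-a_t(x))],\qquad r^-=\overline{\mathbb E}[(1-y)a_t(x)],\qquad r=r^++r^-.$$
Fix $x$, $z$ and a block $I$ of $L$ steps, and let $D=\sum_{t\in I}(1-q_t(x,z))$. We claim that
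$$\sum_{t\in I}(1-a_t(x))\le2LD+\frac{\Lambda+2\delta L}\beta.$$
If $D>1/2$, this holds because the left side is at most $L$. Otherwise every $q_t(x,z)\ge1/2$, so $-\sum_I\log q_t(x,z)\le2D$. The claim then follows from Lemma 2 and $1-a\le-\log a$.

Multiply by $y$ and average over $z\sim\pi^*$, inputs, blocks and runs. Lemma 1 gives $r^+\le2L\theta+\ell/L+2\delta/\beta$. Accuracy for $1$ gives $r^-\le r^++\xi\le r^++\theta$. Hence
$$r\le5L\theta+\frac{2\ell}L+\frac{4\delta}\beta\le\frac{3\varepsilon}{4H}.$$

*Training error controls worst-case error.* Now take a block $J$ of $\ell$ steps, and let $M_J=\sum_{t\in J}|y_t-q_t(\omega_t)|$. By (1), every logit changes by at most $M_J$ within $J$. Since $\log\sigma$ is $1$-Lipschitz,
$$q_t(x,z)\le\exp(M_J)\,q_i(x,z)\qquad\text{for all }t,i\in J.$$
Take the geometric mean over $i$ and apply Lemma 2, noting that $\Lambda/(\beta\ell)+2\delta/\beta\le2$. For every $z$ this gives
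$$q_t(x,z)\le\exp(M_J+2)\Big(\prod_{i\in J}a_i(x)\Big)^{1/\ell}\le\exp(M_J+2)\cdot\frac1\ell\sum_{i\in J}a_i(x).$$
Use this bound if $M_J\le1$, and use $Q_t\le1$ otherwise. In both cases,
$$Q_t(x)\le\frac{21}\ell\sum_{i\in J}a_i(x)+M_J.$$
The average of $\mathbb EM_J$ over blocks is $\ell r$. Thus $\overline{\mathbb E}[(1-y)Q_t]\le21r^-+\ell r$. Also $\overline{\mathbb E}[y(1-Q_t)]\le r^+$, because $Q_t\ge a_t$. So the average error is at most $Hr\le3\varepsilon/4$.

For general $T\ge4\ell L/\varepsilon$, apply this argument to the largest multiple of $\ell L$ not exceeding $T$, which is at least $T/2$. The remaining steps contribute at most $\varepsilon/4$. ∎

**Proof of Theorem 2.** Checking the two values of $y$ shows that every verifier satisfies
$$\operatorname{err}(q)=\mathbb E[Q(x)-y]+2\,\mathbb E[y(1-Q(x))].$$
For $q=q_t$, the first term averages to $R+\overline{\mathbb E}[q_t(x,\pi_t)-y]\le R+\xi$. Since $Q_t(x)\ge q_t(x,\pi^*)$, Lemma 1 bounds the second by $2\zeta+2(s+\xi)/(\delta\alpha)$. Adding these and using $\delta\alpha\le1$ proves the first claim.

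For $q=\bar q$, the first term is at most $\bar R+\xi$ in expectation. Lemma 1 bounds the second as before, because $\bar q(x,\pi^*)$ is the average of the $q_t(x,\pi^*)$. ∎

**Proof of Corollary 1.** Uniform noise gives $\alpha=2^{-m}$. Take $j=\lceil18\log(48\cdot2^m/\varepsilon^2)\rceil$ probes, and let $g$ be the majority of the $j$ verdicts. Hoeffding's inequality gives $s,\zeta\le\exp(-j/18)$, which meets (3).

The features consist of a constant and a one-hot encoding of the view, both scaled by $2^{-1/2}$. They represent $1$ and $g$ with $B^2\le2^{m+jc+1}$. Apply Theorem 2 and Proposition 1(a) with $w_1=0$ and $\eta=1$.

Each coordinate of $\Gamma_t$ is a statistical query. Estimate each to within $\tau/\sqrt{\dim\phi}$ and project the result onto the unit ball. This gives an update allowed by Proposition 1(a). ∎

**Proof of Theorem 3.** Let $\phi_t$ be the feature vector of the $t$-th episode and $r_t=y_t-Q_t(x_t)$. The update is $A_{t+1}=A_t(I+r_t\phi_t\phi_t^\top)$. Put $\lambda=B\sqrt{8\nu}$, $\hat u=u/\|u\|$ and $p_t=A_t^\top\hat u/\lambda$. Then $p_1=\hat u$ and $p_{t+1}=(I+r_t\phi_t\phi_t^\top)p_t$.

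*Completeness.* We show by induction that $\|p_t-\hat u\|\le2(t-1)e^{-\nu}$. This quantity is at most $1/(2B)$. Given the bound at time $t$, every positive input has a message with
$$\|A_t\phi\|\ge\lambda\langle p_t,\phi\rangle\ge\lambda/(2B)=\sqrt{2\nu}.$$
So a positive step has $0\le r_t\le e^{-\nu}$, and it moves $p_t$ by at most $2e^{-\nu}$. On a negative step $\phi_t\perp\hat u$, so $p_{t+1}-\hat u=(I+r_t\phi_t\phi_t^\top)(p_t-\hat u)$. This matrix has norm at most $1$, since $r_t\in[-1,0]$. The induction is complete.

*Soundness.* Let $F_t=\|A_t\|_F^2$. Then
$$F_{t+1}=F_t+\big(2r_t+r_t^2\|\phi_t\|^2\big)\|A_t\phi_t\|^2.$$
A negative step decreases $F$ by at least $|r_t|\,\|A_t\phi_t\|^2$. A positive step multiplies it by at most $1+3e^{-\nu}$. Since $Te^{-\nu}\le1/16$, we always have $F_t\le2F_1$, and the total increase is at most $F_1$. Therefore
$$\sum_{t:\,y_t=0}|r_t|\,\|A_t\phi_t\|^2\le2F_1=16\,dB^2\nu.$$
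Negative steps with $\|A_t\phi_t\|^2>\nu/2$ thus contribute at most $32dB^2$ to $\sum_t|r_t|$. Every other step contributes at most $e^{-\nu/2}\le1/T$. ∎

## C Proofs of Lower Bounds

**Proof of Theorem 4.** A verifier $q$ on tokens has error
$$\tfrac12\big(1-\max_jq(j)\big)+\tfrac12\max_{j\ne k}q(j).$$
This is below $1/2$ only if $k$ is the unique maximizer of $q$. It suffices to bound the probability that the procedure guesses $k$.

*Part (a).* Episodes on input $1$ reveal nothing about the world. On input $0$, a message chosen by the procedure reveals one pair $(z,h(z))$. A best response reveals the pair containing the announced verifier's top token, unless that token is $k$. Call the latter event a hit.

Until a hit occurs, $k$ is conditionally uniform among the tokens in no revealed pair, of which there are at least $K-T$. A union bound over the $T$ episodes and the final guess proves the claim.

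*Part (b).* Fix an optimal prover strategy for each world. In the true world $(k,h)$, the prover draws $z_0$ uniformly from $\{1,\dots,K-1\}$. It forms a decoy world $(k',h')$ by setting $k'=h(z_0)$ and $h'(z_0)=k$, with $h'=h$ elsewhere. It then plays the optimal strategy for the decoy.

For fixed $z_0$ this change is an involution on worlds. So the decoy is uniform and independent of $z_0$.

Couple the real run with an ideal run that takes place in the decoy world, using the same coins. The runs agree until $z_0$ is sent on input $0$. The ideal run is independent of $z_0$, so this happens with probability at most $T/(K-1)$. The ideal run earns the optimal expected reward, which proves the claim about rewards.

The guess made in the ideal run equals $k=h'(z_0)$ with probability at most $1/(K-1)$. So the real guess succeeds with probability at most $(T+1)/(K-1)$. This suffices for $T\ge1$. For $T=0$, choose the decoy independently of the true world, which gives optimal expected reward and success probability $1/K$. ∎

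**Proof of Corollary 2.** For (a), take the indicator of $k$ as the checker, with constant and one-hot features.

For (b), let $p\ge3$ be prime, $n=p^3$ and $\alpha=1/p$. By the Chernoff bound, a uniform word in $\mathbb F_p^n$ has at least $2n/p$ zeros with probability at most $\exp(-n/(3p))$. Apply a union bound to a random linear code of dimension $\lfloor n/(3p\log p)\rfloor$. This gives a code with $K\ge\exp(p^2/3)/p$ words, any two of which agree in fewer than $2n/p$ positions.

Use the codewords as tokens. The view of a token $v$ is $(i,v_i)$ for a uniform position $i$, so there are $d=p^4$ views. Let $g(i,a)=\mathbf 1[a=k_i]$, and let the honest prover send $k$. Then $\zeta=0$ and $s\le\frac12\cdot\frac2p=\alpha$. By linearity, a uniform codeword agrees with $k$ at any given position with probability at least $1/p$, which gives coverage $\alpha$. Constant and one-hot features give $B\le\sqrt{2d}$.

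Every verifier on views induces one on tokens, and seeing whole tokens during training can only help. So Theorem 4 applies. ∎

**Proof of Theorem 5.**

*The lower bound.* Write $f_k$ for the parity with key $k$, and $\chi_k=(-1)^{f_k}$. For any real function $D$, Parseval's identity gives
$$\mathbb E_k\big|\mathbb E_x[\chi_k(x)D(x)]\big|\le2^{-N/2}\|D\|_2.\tag{5}$$
Consider a null run in which labels are independent fair coins and statistical queries are answered exactly. This run is independent of $k$. For any $F$, replacing null labels by true ones changes $\mathbb E F(x,y)$ by $\mathbb E_x[\chi_kD_F]$, where $D_F(x)=\frac12(F(x,0)-F(x,1))$.

For a statistical query, (5) and Markov's inequality show that the null answer is admissible except with probability $2^{-N/4}$. The oracle gives that answer whenever it can.

For a sampled observation, let $F_o(x,y)$ be the probability of outcome $o$. Then $\sum_oD_{F_o}(x)^2\le1$ for every $x$, so $\sum_o\|D_{F_o}\|_2\le2^{N/4}$ by Cauchy-Schwarz. By (5), the expected total variation distance between the true and null observations is at most $2^{-N/4}$.

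The two runs can therefore be coupled to agree except with probability $T2^{-N/4}$. Any verifier has error $\frac12+\mathbb E_x[\chi_k(Q-\frac12)]$. For the output of the null run, (5) shows that this averages at least $\frac12-2^{-N/2}$. The bound follows.

*The protocols.* Identify bit strings with vectors over a field $\mathbb F$ of characteristic $2$. The parities are exactly the functions $f_k(x)=\operatorname{Tr}\langle k,x\rangle$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

*Part (a).* Let $\mathbb F=\mathbb F_{256}$. For every $i\ge1$ there is a curve over $\mathbb F$ with genus at most $16^i$ and more than $15\cdot16^i$ rational points [27]. Put $a=\lfloor m/1920\rfloor$, take the least $i\ge1$ with $16^i\ge a$, and let $n=15\cdot16^i\le240a$.

Fix a rational point $P_\infty$. By Riemann-Roch, the functions whose only pole is at $P_\infty$, with order at most $2\cdot16^i$, form a space of dimension at least $a$. Evaluate an $a$-dimensional subspace at $n$ other rational points. This gives a code $\mathcal C$ with an information set $I$ of size $a$.

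Coordinatewise products of codewords lie in the code $\mathcal C'$ defined by pole order at most $4\cdot16^i$. Distinct words of $\mathcal C'$ agree in at most $4n/15$ positions.

Let $x$ and $k$ each consist of $J=\lfloor c/16\rfloor$ vectors in $\mathbb F^a$, so that $N=8aJ=\Omega(mc)$. Extend these vectors from $I$ to codewords $X_j,K_j\in\mathcal C$. The message is a word $P\in\mathbb F^n$, which takes at most $m$ bits. The probe is a uniform position $t$ together with $X_1(t),\dots,X_J(t)$, which takes at most $c$ bits. The checker accepts if
$$P\in\mathcal C',\qquad\operatorname{Tr}\sum_{t'\in I}P(t')=1,\qquad P(t)=\sum_jX_j(t)K_j(t).$$
If $f_k(x)=1$, the word $\sum_jX_jK_j$ is always accepted. If $f_k(x)=0$, every word passing the first two tests differs from it, and so passes the third with probability at most $4/15$.

*Part (b).* Take $|\mathbb F|$ to be a power of two in $[6r,12r)$. Regard $x,k\in\mathbb F^{2^r}$ as functions on $\{0,1\}^r$, with multilinear extensions $\tilde x,\tilde k$. Run the sumcheck protocol [24] on $\tilde x\tilde k$, and require the claimed sum to have trace $1$. For a polynomial of degree at most $2$ in each of $r$ variables, sumcheck has perfect completeness and soundness error at most $2r/|\mathbb F|\le1/3$.

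The view consists of $r$ quadratic polynomials, $r$ challenges and the value of $\tilde x$ at the challenge point. The key enters only through the decision rule. Thus $b=(4r+1)\log_2|\mathbb F|=O(r\log r)$, and $N\ge2^r=2^{\Omega(b/\log b)}$. ∎
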